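# The Cost of Iteration: Response Time Analysis meets Fine-Grained Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case response times in fixed-priority uniprocessor scheduling are computed by a fixed point iteration. The standard bound on its number of steps is linear in the ratio $\rho$ of the largest to the smallest period. We determine the true exponent for systems with constrained deadlines, release jitter, at most $\log^k\rho$ tasks ($k>1$), and utilization bounded by a constant below $1$. The worst case is $\rho^{1-1/k\pm o(1)}$ steps, and a utilization bound of order $\log^{-\kappa}\rho$ lowers the exponent to $(k-1)/(k+\kappa)$. These bounds are unconditional.

Any schedulability test with a smaller exponent would solve CNF-SAT with $N$ variables and $N^{1+\delta}$ clauses of unrestricted width in time $O(2^{(1-\delta)N})$, for some $\delta>0$. A test running in time $p_{\max}^{1-\varepsilon}n^{O(1)}$, for $n$ tasks with largest period $p_{\max}$, would give such a speedup for every polynomial number of clauses. Under any constant utilization bound above $\ln 2$, both implications already hold for jitter-free rate-monotonic systems with implicit deadlines. Finally, we transfer the upper bound and the reductions to the mixing set problem and to EDF schedulability with arbitrary deadlines, again under bounded utilization.

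## 1 Introduction

We study how long it takes to analyze a system of sporadic real-time tasks that is scheduled preemptively with fixed priorities on one processor.

#### Model

We use the model of Deppert and Jansen [9]. There are $n$ tasks $\tau_i=(c_i,d_i,p_i,\eta_i)$. The four integers are the execution time, relative deadline, period and release jitter. They satisfy $1\le c_i\le d_i\le p_i$ and $0\le\eta_i\le p_i$, so deadlines are *constrained*. Deadlines are *implicit* if $d_i=p_i$ for all $i$.

A smaller index means a higher priority, and the system is *rate-monotonic* (RM) if $p_1\le\dots\le p_n$. We write

$$\rho=p_{\max}/p_{\min},\qquad U=\sum_{i<n}c_i/p_i$$

for the *period ratio* and the *utilization*. The *total utilization* is $U+c_n/p_n$.

#### Response Time Analysis

The worst-case response time $r_n$ of $\tau_n$ is obtained as the least $t\ge0$ with $\Phi(t)\le t$, where

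$$\Phi(t)=\gamma+\sum_{i<n}c_i\Big\lceil\frac{t+\eta_i}{p_i}\Big\rceil \tag{1}$$

and $\gamma=c_n$. The other response times are defined likewise, and the system is schedulable if and only if $r_j\le d_j-\eta_j$ for all $j$ [16, 3].

The standard algorithm starts at $t=0$ and replaces $t$ by $\Phi(t)$ as long as $\Phi(t)>t$. We call it *the iteration*. Deppert and Jansen point out that the work on its convergence does not settle its worst-case number of steps. They also observe that small utilization makes their own algorithms faster. We ask how many steps the iteration needs, how this depends on the utilization, and whether another algorithm can do better.

#### Mixing Set

The Mixing Set problem, in the form relevant here, is

$$\min\Big\{s+\sum_{i\le n}w_ix_i\ \Big|\ s+a_ix_i\ge b_i\ \ \forall i\le n,\ s\in\mathbb Z_{\ge0},\ x\in\mathbb Z^n\Big\} \tag{Mix}$$

with positive integers $a_i,w_i$ and integers $b_i$. It is dual to the question $r_n\le d_n$ [9]. Capacities $a_i$ correspond to periods, and weights $w_i$ to execution times.

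#### Related Work

Counting job releases bounds the number of steps by $O(n\rho/(1-U))$; see [22, 21]. Other exact methods are exponential in $n$, such as the test of Bini and Buttazzo [6] and integer programming [4, 19]. For $n=\log^k\rho$ with $k>1$, their bounds exceed $\rho$. We know of no earlier bound of the form $\rho^{1-\Omega(1)}$ in this range.

Singh [21] interprets the iteration and its EDF counterpart [23] as cutting-plane methods, and gives a stronger method with the same worst-case bound. Agrawal, Baruah and Ekberg [2] argue for a finer classification of pseudo-polynomial tests. Harmonic periods admit a polynomial algorithm [9].

Computing response times and solving (Mix) are NP-hard [11, 12]. Schedulability is NP-hard under every positive constant utilization bound [15]. For RM systems with implicit deadlines this holds under every bound above $\ln2$ [13], and under every positive bound if jitter is allowed [10]. These results do not determine the exponent of the pseudo-polynomial running time. Tight reductions from satisfiability are known for other pseudo-polynomial problems, such as Subset Sum [1] and Bin Packing [7].

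#### Our Contribution

Fix constants $k>1$, $\kappa\ge0$ and $0<U_0<1$. Let $\mathcal C$ be the class of systems with

$$n\le\log^k\rho\quad\text{and}\quad U\le U_0/\log^\kappa\rho,\qquad\text{and put}\qquad \theta=\frac{k-1}{k+\kappa}.$$

The main case is $\kappa=0$, where $\theta=1-1/k$.

**(a) The iteration.** We determine its exponent on $\mathcal C$ (Section 3).

> **Theorem 1.** On systems in $\mathcal C$, the iteration takes at most $\rho^{\theta+o(1)}$ steps. There are jitter-free RM systems with implicit deadlines in $\mathcal C$, with arbitrarily large $\rho$, on which it takes $\rho^{\theta-o(1)}$ steps.

**(b) Arbitrary algorithms.** The same exponent arises in a reduction from satisfiability (Section 4.2). Here $|I|$ is the input length.

> **Theorem 2.** Let $0<\varepsilon<\theta$. Suppose that schedulability of jitter-free RM systems in $\mathcal C$ can be decided in time $\rho^{\theta-\varepsilon}|I|^{O(1)}$. Then, for some $\delta>0$, CNF-SAT with $N$ variables and at most $N^{1+\delta}$ clauses can be solved in time $O(2^{(1-\delta)N})$.
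>
> If $\kappa=0$ and $U_0>\ln2$, it suffices that the algorithm handles implicit deadlines and total utilization at most $U_0$.

**(c) The largest period.** A bound in terms of the integer $p_{\max}$ is weaker than the same bound in terms of $\rho$. Even such a bound cannot be made sublinear without consequences (Section 4.3).

> **Theorem 3.** Let $0<\varepsilon<1$ and $U_0>\ln2$. Suppose that schedulability of jitter-free RM systems with implicit deadlines and total utilization at most $U_0$ can be decided in time $p_{\max}^{1-\varepsilon}n^{O(1)}$. Then, for every $c$, CNF-SAT with $N$ variables and at most $N^c$ clauses can be solved in time $O(2^{(1-\varepsilon/2)N})$.
>
> With constrained deadlines, the same holds for every $U_0>0$.

The constant $\ln 2$ is best possible, since below it all these implicit-deadline systems are schedulable [18].

**(d) Mixing Set and EDF.** The upper bound and both reductions carry over (Section 5).

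Theorems 2 and 3 are implications, and their proofs use no hypothesis. Lower bounds of this kind are traditionally derived from the Strong Exponential Time Hypothesis for clauses of bounded width. A recent preprint [24, Section 13] reports a refutation of the Exponential Time Hypothesis, which would refute that assumption too. Our reductions therefore start from superlinearly many clauses of unrestricted width. We know of no algorithm that achieves either conclusion.

#### The Origin of the Exponent

The iteration is slow where $\Phi(t)-t$ is small but positive. Each such point must be followed by a burst of released work, or the iteration would end. A task can sustain many bursts only at scales close to its execution time. So the scales have to share both the tasks and the utilization.

With $\ell$ scales, the worst case divides both evenly. The slow points then form a Cantor set that branches about $n/\ell$ ways whenever its length grows by a factor $n/U$. The dimension of this set is $\theta$.

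For the lower bounds we build such a set, on which $\Phi(t)-t$ is exactly constant. Tasks with tiny execution times then evaluate a formula at each of its points.

#### Notation

Logarithms are binary, except for $\ln$. For real $x$, let $\{x\}$ be the fractional part, $\|x\|$ the distance to the nearest integer, and $\psi(x)=\lceil x\rceil-x$. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.

## 2 Preliminaries

### 2.1 Releases and Supply

We say that task $i$ *releases* a job of size $c_i$ at every time in $p_i\mathbb Z-\eta_i$. Then $\Phi(t)-\Phi(s)$ is the work released in $[s,t)$. The number of releases of task $i$ in this interval differs from $(t-s)/p_i$ by less than $1$.

The *supply* left by a set of jitter-free tasks with total utilization $u$ is

$$f(t)=t-\sum_ic_i\lceil t/p_i\rceil=(1-u)t-\sum_ic_i\,\psi(t/p_i).$$

A further task of lowest priority, with execution time $\gamma$ and deadline $D$, meets its deadline if and only if $f(t)\ge\gamma$ for some real $t\in(0,D]$.

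Our constructions use rational parameters. Multiplying by a common denominator changes neither $\rho$, the utilization, schedulability, nor the number of steps.

### 2.2 Width Reduction

The following branching is due to Schuler [20]; see also [8].

**Lemma 4.** *A CNF formula with $N$ variables and $m$ clauses can be turned into at most $(3+3mw/N)^{N/w}$ formulas, each with at most $m$ clauses of width at most $w$, such that it is satisfiable if and only if one of them is. The time is polynomial per formula.*

*Proof.* While some clause has more than $w$ literals, branch. Either shorten the clause to its first $w$ literals, or set these literals to false. A path of the search tree takes the first option at most $m$ times and the second at most $a=\lfloor N/w\rfloor$ times. So the tree has at most $\binom{m+a}{a}\le(3+3mw/N)^{N/w}$ leaves. ∎

We discard formulas that contain an empty clause.

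## 3 The Fixed Point Iteration

### 3.1 The Upper Bound

For later use we allow arbitrary integers $\gamma$ and $\eta_i$ in (1). In the next theorem, $n$, $U$ and $\rho$ need only be upper bounds.

**Theorem 5.** *Let $n,\rho\ge2$ and $0<U<1$. Suppose that the sum in (1) has at most $n$ terms, utilization at most $U$, and periods in $[P,\rho P]$. Put*

$$\ell=\Big\lceil\frac{\log\rho}{\log(n/U)}\Big\rceil,\qquad \Lambda=\frac1U\ln\frac1{1-U}.$$

*Then the iteration stops, or exceeds $3\rho P/(1-U)$, within*

$$O\bigg(\frac{n\ell}{U(1-U)^3}\Big(5+\frac{8\Lambda n}{\ell}\Big)^{\ell}\bigg)$$

*steps.*

Let $\sigma=1-U$ and $h(t)=\Phi(t)-t$. Let $Z$ be the set of iterates $t\le3\rho P/\sigma$ with $h(t)>0$. We have to bound $|Z|$, and may assume $Z\ne\emptyset$. Since $\Phi$ is monotone, $h$ is positive on all of $[0,\max Z]$.

Put $R=n/U$ and $W_j=PR^j$. Call a task *$j$-small* if $c_i\le W_{j-1}$, and let $1-\sigma_j$ be the utilization of the $j$-small tasks. Thus $1\ge\sigma_0\ge\sigma_1\ge\dots\ge\sigma$.

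Let $A_j(s,t)$ be the work released in $[s,t)$ by tasks that are not $j$-small. The execution times of the $j$-small tasks sum to at most $nW_{j-1}\le W_j$. Hence

$$\big|h(t)-h(s)+\sigma_j(t-s)-A_j(s,t)\big|\le W_j\qquad(s\le t). \tag{2}$$

Finally, put $\Delta_j=3W_j/\sigma_j$ and $Z_j=\{t\in Z\mid h(t)\le W_j\}$. Let $C_j$ be the least number of half-open intervals of length $\Delta_j$ that cover $Z_j$.

**Lemma 6.** *Let $n_j$ be the number of tasks with $W_{j-1}<c_i\le W_{j+1}$. Then*

$$C_j\le C_{j+1}\cdot\frac{\sigma_j}{\sigma_{j+1}}\Big(5+n_j+3R\ln\frac{\sigma_j}{\sigma_{j+2}}\Big).$$

*Proof.* Call these $n_j$ tasks *medium*. Their utilization is $\sigma_j-\sigma_{j+2}$.

As $Z_j\subseteq Z_{j+1}$, it suffices to cover $Z_j\cap I$ for one interval $I$ of length $\Delta_{j+1}$. Cover it greedily by disjoint windows $[z_a,z_a+\Delta_j)$ that start at points $z_1<\dots<z_q$ of $Z_j\cap I$.

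The first $q-1$ windows lie in $[z_1,z_q)$. For each of them, $h$ is at most $W_j$ at the left end and positive at the right end. So (2) gives

$$A_j(z_a,z_a+\Delta_j)>-W_j+3W_j-W_j=W_j.$$

Applying (2) at index $j+1$ gives

$$A_{j+1}(z_1,z_q)\le W_j+3W_{j+1}+W_{j+1}<5W_{j+1}.$$

Hence at most four jobs larger than $W_{j+1}$ are released in $[z_1,z_q)$. At least $q-5$ windows therefore receive more than $W_j$ units of work from medium tasks alone.

Give a medium job of size $c_i$ the weight $\min(1,c_i/W_j)$. Each of those windows receives weight at least $1$. Task $i$ releases at most $1+\Delta_{j+1}/p_i$ jobs in $I$, so

$$q-5\le\sum_{i\text{ medium}}\Big(1+\frac{c_i}{p_i}\cdot\frac{\Delta_{j+1}}{W_j}\Big)=n_j+3R\,\frac{\sigma_j-\sigma_{j+2}}{\sigma_{j+1}}.$$

Now use $\sigma_j-\sigma_{j+2}\le\sigma_j\ln(\sigma_j/\sigma_{j+2})$ and $\sigma_j\ge\sigma_{j+1}$. ∎

*Proof of Theorem 5.* Since $\Delta_\ell\ge3\rho P$, we have $C_\ell\le2/\sigma$. Over $j=0,\dots,\ell-1$,

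$$\prod_j\frac{\sigma_j}{\sigma_{j+1}}\le\frac1\sigma,\qquad\sum_jn_j\le2n,\qquad\sum_j3R\ln\frac{\sigma_j}{\sigma_{j+2}}\le6\Lambda n.$$

Every factor in Lemma 6 is at least $1$, and $\Lambda\ge1$. The inequality of arithmetic and geometric means yields

$$C_j\le2\sigma^{-2}(5+8\Lambda n/\ell)^\ell\qquad(0\le j\le\ell).$$

The step from an iterate $t$ has length $h(t)$. We count three kinds of iterates.

- Outside $Z_\ell$, steps are longer than $\rho P$. There are $O(1/\sigma)$ of them.
- For $1\le j\le\ell$, an interval of length $\Delta_j$ contains at most $1+\Delta_j/W_{j-1}=O(R/\sigma)$ points of $Z_j\setminus Z_{j-1}$.
- For consecutive points $t<t'$ of $Z$ we have $\Phi(t')-\Phi(t)=h(t')>0$, so a job is released in $[t,t')$. An interval of length $\Delta_0$ thus contains $O(n/\sigma)$ points of $Z_0$.

Summing over the covering intervals proves the theorem. ∎

*Proof of the upper bound in Theorem 1.* For a task system, $\Phi(t)\le Ut+3p_{\max}$. So no iterate exceeds $3p_{\max}/(1-U)$. Apply Theorem 5 with $P=p_{\min}$ and the bounds $n=\log^k\rho$ and $U=U_0/\log^\kappa\rho$. Then $\Lambda=O(1)$, the first factor is polylogarithmic in $\rho$, and

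$$\ell=\frac{(1+o(1))\log\rho}{(k+\kappa)\log\log\rho},\qquad\log\Big(5+\frac{8\Lambda n}\ell\Big)=(k-1+o(1))\log\log\rho.$$

The product of these two quantities is $(\theta+o(1))\log\rho$. ∎

The same bounds apply to every prefix of the task list. So schedulability on $\mathcal C$ is decided with $\rho^{\theta+o(1)}$ arithmetic operations. The exponent $1-1/k$ even survives when we only know $1-U\ge\log^{-O(1)}\rho$, because then $\Lambda=O(\log\log\rho)$.

### 3.2 Frames

We now construct jitter-free tasks of small utilization whose supply has many equal maxima. Ekberg and Yi [14] used tasks on geometrically growing scales to preserve hardness under bounded utilization. Our construction follows that idea, but it has to match the count of Section 3.1.

A *layout* consists of:

- positive integers $L,b,B$ with $B\ge\max(160,20Lb)$;
- integer radices $B_j\in[B,2B]$ for $j\ge0$, which define $M_0=1$ and $M_{j+1}=B_jM_j$;
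- integer digit bounds $1\le b_j\le b$ for $0\le j<L$;
- an integer origin $T\ge BM_L$.

We put $M_{-1}=1/B$, $\mu=B^{-3}$, and

$$K_0=\Big\{\sum_{j<L}y_jM_j\ \Big|\ y_j\in\{0,\dots,b_j-1\}\Big\},\qquad K=T+K_0,\qquad D=\max K.$$

We call the $y_j$ the *digits* of $x\in K_0$ and of $z=T+x$. The largest value of $x\bmod M_j$ on $K_0$ is

$$\bar x_j=\sum_{i<j}(b_i-1)M_i\le\frac{2b}BM_j\le\frac{M_j}{10}. \tag{3}$$

Without jitter we cannot choose release times directly. Instead we detune the periods slightly, as in reductions through Diophantine approximation [11, 12]. A number $p$ is a *level-$j$ period* if

$$\frac1p=\frac1{M_{j+1}}+\frac s{M_{j^*}}$$

for integers $j^*>j$ and $s$ such that

$$|s|\le\frac{M_{j^*}}{2M_{j+1}}\qquad\text{and}\qquad|s|\cdot\{x/M_{j^*}\}\le\mu\quad\text{for all }x\in K_0.$$

In particular, $\frac23M_{j+1}\le p\le2M_{j+1}$. The layout is *tunable* if, for every $j<L$ and every real $\varphi$, some level-$j$ period satisfies $\|T/p-\varphi\|\le\mu$.

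**Lemma 7.** *Every tunable layout has a set of at most $Lb+1$ jitter-free tasks, called a frame, with total utilization at most $3Lb/B$ and the following property. Its supply $f$ has a constant value $v$ on $K$, and*

$$f(t)\le v-\min\Big(\frac1{4B},\frac{\operatorname{dist}(t,K)}2\Big)\qquad(0\le t\le D). \tag{4}$$

*One period is $1$, and the others may be any level-$j$ periods that witness tunability. The execution times and $v$ are multiples of $1/B$.*

*Proof.* **Periods.** The first task is a *clock* with period $1$ and execution time $1/B$. For $0\le j<L$ and $0\le y<b_j$, task $(j,y)$ gets a level-$j$ period $p$ for the target

$$\varphi=-\frac{yM_j+\bar x_j}{M_{j+1}}-3\mu.$$

There is an integer $g$, depending only on the task, such that every $z=T+x\in K$ satisfies

$$\frac zp=g+\Big\lfloor\frac x{M_{j+1}}\Big\rfloor+s\Big\lfloor\frac x{M_{j^*}}\Big\rfloor+\omega,\qquad\omega=\frac{(y_j-y)M_j+(x\bmod M_j)-\bar x_j}{M_{j+1}}-\epsilon$$

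with some $\epsilon\in[\mu,5\mu]$. By (3),

$$-\tfrac12<\omega<0\ \text{ if }y_j\le y,\qquad\qquad0<\omega<\tfrac12\ \text{ if }y_j>y. \tag{5}$$

Therefore

$$\lceil z/p\rceil=g+[y_j>y]+\sum_{i>j}a_{j,y,i}\,y_i, \tag{6}$$

where $a_{j,y,i}=M_i/M_{j+1}+[i\ge j^*]\,sM_i/M_{j^*}$. This is an integer between $0$ and $\frac32M_i/M_{j+1}$.

**Execution times.** All tasks of level $i$ get the execution time

$$c^{(i)}=\Big(1-\frac1B\Big)M_i-\sum_{j<i}c^{(j)}\sum_{y<b_j}a_{j,y,i}.$$

By induction, the subtracted sum lies between $0$ and $\frac32LbM_i/B$. Hence $M_i/2\le c^{(i)}\le M_i$. The total utilization is at most $1/B+\frac32Lb/B\le3Lb/B<\frac14$.

Since $\sum_y[y_j>y]=y_j$, equation (6) shows that $f(z)$ is an affine function of the digits of $z$. The choice of $c^{(i)}$ makes the coefficient of $y_i$ zero. So $f$ is constant on $K$.

**Gaps.** Let $z<z'$ be consecutive points of $K$, and let $y_i$ denote the digits of $z$. For some $j$, digit $j$ increases by one from $z$ to $z'$. The lower digits are maximal in $z$ and zero in $z'$, and the higher digits agree.

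For $0\le i\le j$, task $(i,y_i)$ has $\omega=-\epsilon$ at $z$. It thus releases a job after $z$ and no later than

$$z+10\mu M_{i+1}\le z+M_{i-1}/4. \tag{7}$$

First let $z<t\le z+M_{j-1}/4$. Take the least $i\ge-1$ with $t\le z+M_i/4$. A job of size at least $M_i/2$ is released in $[z,t)$. For $i=-1$ it comes from the clock, and otherwise from (7). Hence $f(t)\le v-M_i/4\le v-1/(4B)$.

Now let $z+M_{j-1}/4<t\le z'$. By (6), the tasks of level at least $j$ release only one job in $[z,z')$. By (7), it is released before $t$.

Every other task has its last release before $z'$ at least half a period earlier. This is clear for the clock and follows from (5) for the lower levels. Such a task releases at most $2(z'-t)/p$ jobs in $[t,z')$. So at most $(z'-t)/2$ units of work are released there, and $f(t)\le v-(z'-t)/2$.

The last argument also covers $0\le t\le T$, since all digits of $T$ are zero. ∎

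### 3.3 The Lower Bound

The *uniform layout* has $B_j=B$, $b_j=b$ and $T=B^{L+3}$. It is tunable. Indeed, take $j^*=L+6$ and $0\le s<B^3$. Then $s\{x/M_{j^*}\}\le\mu$ on $K_0$, and $T/p\equiv s\mu\pmod1$.

*Proof of the lower bound in Theorem 1.* For large $L$, use the uniform layout with

$$b=\lfloor L^{k-1}\rfloor,\qquad B=b\,\lceil(L\log L)^{1+\kappa}\rceil.$$

Add to its frame a last task with execution time $\gamma=v+1/B$ and period $BD$. Use implicit deadlines and RM priorities.

Then $\log\rho=(L+O(1))\log B=\Theta(L\log L)$. Also $n\le L^k+2$ and $U\le3Lb/B=o(\log^{-\kappa}\rho)$. So the system is in $\mathcal C$.

By (4), $\Phi(t)-t=\gamma-f(t)$ is positive on $[0,D]$. If $t\le z\in K$, then $\Phi(t)\le\Phi(z)=z+1/B$. A step therefore passes at most one point of $K$, and at least $|K|=b^L=\rho^{\theta-o(1)}$ steps are needed. ∎

**Observation 8.** *Linear programming bounds do not help on these systems. If an interval $[a,a']$ contains two points of $K$, then the relaxation*

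$$t\in[a,a'],\qquad t\ge\gamma+\sum_ic_ix_i,\qquad x_i\ge\max\big(t/p_i,\lceil a/p_i\rceil\big)$$

*has a real solution. So excluding $[0,D]$ by such relaxations takes at least $|K|$ intervals.*

*Proof.* Take consecutive points $z<z'$ of $K$ in the interval, and $j$ as in the proof of Lemma 7. Put $t=z'$ and $x_i=\lceil z'/p_i\rceil$, but omit the rounding for task $(j,y_j)$. This is allowed because that task has a release in $[z,z')$. By (5), it saves more than $c^{(j)}/2\ge1/B$. ∎

## 4 Reductions from Satisfiability

### 4.1 Evaluating a Function on a Frame

Fix a tunable layout and a function $V:K\to[0,B]$. A *checker* for $V$ consists of rational weights $e_a\ge0$ with sum at most $B$, rational periods $p_a\in[1/B,2M_L]$, and a rational number $E_0$. We require that $E(t)=\sum_ae_a\psi(t/p_a)$ satisfies

$$|E(t)-E_0-V(z)|\le\tfrac14\qquad\text{whenever }z\in K\text{ and }|t-z|\le\mu. \tag{8}$$

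**Lemma 9.** *Fix an integer $J\ge2$, and let $B$ be sufficiently large. From a frame and a checker for $V$ one can build two jitter-free RM systems:*

1. *one with constrained deadlines and total utilization at most $5Lb/B$;*
2. *one with implicit deadlines and total utilization at most $(1+1/J)\ln2+4Lb/B$.*

*Both are schedulable if $V$ has a zero, and unschedulable if $V\ge1$ on $K$. Each has the tasks of the frame, at most one task per weight, and at most $J$ further tasks. All periods lie in $[1/B,BD]$.*

*Proof.* For each positive weight, create a task with execution time $B^{-5}e_a$ and period $p_a$. These tasks have total utilization $u'\le B^{-3}$. Multiply the execution times of the frame by $1-u'$. We call the union the *background*.

The background has total utilization $u\le4Lb/B<\ln2$. With implicit deadlines and RM priorities it is schedulable [18]. Its supply is

$$F(t)=(1-u')f(t)-B^{-5}E(t).$$

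Put

$$\gamma=(1-u')v-B^{-5}\big(E_0+\tfrac12\big).$$

If $V(z)=0$, then $F(z)\ge\gamma$ by (8). Conversely, let $F(t)\ge\gamma$ with $0\le t\le D$. Since (8) implies $|E_0|\le B+\frac14$, we get

$$(1-u')(v-f(t))+B^{-5}E(t)\le B^{-5}\big(E_0+\tfrac12\big)\le2B^{-4}.$$

Both terms on the left are non-negative. So $v-f(t)\le4B^{-4}$, and by (4) some $z\in K$ has $|t-z|\le8B^{-4}\le\mu$. Also $E(t)\le E_0+\frac12$, which gives $V(z)\le\frac34$.

It remains to add tasks that are schedulable exactly when

$$F(t)\ge\gamma\quad\text{for some }t\in(0,D]. \tag{9}$$

We have $|\gamma-F(D)|\le1$, and the execution times of the background sum to at most $2uM_L\le D/B$. Hence $|\gamma-(1-u)D|\le2D/B$. Moreover $\gamma\le v+1\le D$.

For the first system, add one task with execution time $\gamma$, deadline $D$ and period $BD$.

For the second, we use a variant of the extremal task set of Liu and Layland, as Ekberg did for NP-hardness [13]. Add $J$ tasks with execution time $\gamma/J$ and periods

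$$D_i=D\Big(1+\frac i{J+1}\Big),\qquad i=0,\dots,J-1.$$

The first $J-1$ of them finish by time $D$, since $(1-1/J)\gamma\le F(D)$.

Consider the last one. For $0<t\le D$, the $J$ new tasks demand exactly $\gamma$. For $D_{i-1}<t\le D_i$ with $i\ge1$, they demand $\gamma(1+i/J)$. For large $B$ this exceeds $(1-u)D_i\ge F(t)$. So the last task meets its deadline exactly when (9) holds.

The new tasks have total utilization at most $\frac{J+1}J\sum_{i=J+1}^{2J}\frac1i\le(1+\frac1J)\ln2$. ∎

Checkers are built from functions of a single residue.

**Lemma 10.** *Let $g:\mathbb Z_q\to\mathbb Q$ satisfy $|g(a+1)-g(a)|\le\lambda/q$ for all $a$, and put $e_a=\lambda/q+g(a+1)-g(a)$. These weights are non-negative and sum to $\lambda$. There is a computable constant $g_0$ such that, for all $X\in\mathbb Z_q$ and all reals $\omega_a$,*

$$\max_a\Big\|\omega_a-\frac{X-a-1/2}q\Big\|\le\nu\quad\Longrightarrow\quad\Big|\sum_ae_a\psi(\omega_a)-g_0-g(X)\Big|\le9\lambda\nu.$$

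*Proof.* First take $\omega_a=(X-a-\frac12)/q$. When $X$ increases by one, each $\psi(\omega_a)$ changes by $-1/q$, except that for $a=X$ it changes by $1-1/q$. The sum changes by $e_X-\lambda/q=g(X+1)-g(X)$. So it equals $g_0+g(X)$ for a constant $g_0$.

Now move each argument by at most $\nu$. The arguments at distance more than $\nu$ from the integers contribute an error of at most $\lambda\nu$. There are no others if $\nu q<\frac12$. Otherwise there are at most $2\nu q+1\le4\nu q$ others, each of weight at most $2\lambda/q$. ∎

### 4.2 The Period Ratio

We first approximate a clause of logarithmic width by a short Fourier sum. For an integer $G\ge1$, a *cutoff* is a $1$-periodic function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[\frac12+2^{-G-2},1-2^{-G-2}]$.

**Lemma 11.** *For all $G\ge1$ and $0<\zeta\le1$ there are a cutoff $\chi$ and a constant $\delta_0>0$ with the following property. For $w\le\delta_0\log N$, the function $\chi(\omega_1)\cdots\chi(\omega_w)$ is uniformly within $N^{-3}$ of a sum of at most $N^{3\zeta}$ terms of its Fourier series.*

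*Proof.* Let $r=\lceil4/\zeta\rceil$. Choose a piecewise polynomial cutoff with rational coefficients and $r+2$ continuous derivatives. Then

$$C=\max\Big(3,\ \sum_{h\in\mathbb Z}|\hat\chi(h)|(1+|h|)^r\Big)$$

is finite. Choose $\delta_0$ so that $C^w\le N^\zeta$. Keep the frequencies $h\in\mathbb Z^w$ with $\prod_i(1+|h_i|)\le N^\zeta$.

The discarded coefficients have total modulus at most $N^{-\zeta r}C^w\le N^{-3}$. The number of frequencies kept is at most

$$N^{2\zeta}\Big(\sum_{h\in\mathbb Z}(1+|h|)^{-2}\Big)^w\le N^{2\zeta}3^w\le N^{3\zeta}.\qquad∎$$

The coefficients have modulus at most $1$. They are explicit integrals, and can be computed to any inverse polynomial accuracy in time $N^{O(1)}$.

*Proof of Theorem 2.* **Constants.** Choose rationals $0<\alpha<k-1$ and $\beta>1+\kappa$, an integer $G$, and $\delta_1>0$ such that

$$(\theta-\varepsilon)\cdot\frac{\alpha+\beta}\alpha\cdot\frac{G+2}G\le1-3\delta_1. \tag{10}$$

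This is possible because $\alpha/(\alpha+\beta)$ can be made arbitrarily close to $\theta$. Choose $0<\zeta\le\frac14$ with $1+4\zeta<\min(\beta,k-\alpha)$. Take $\chi$ and $\delta_0$ from Lemma 11, and put $\delta=\min(\zeta,\delta_1,\delta_0\delta_1)$.

Let a formula with $N$ variables and $m\le N^{1+\delta}$ clauses be given, with $N$ large. Lemma 4 with $w=\lfloor\delta_0\log N\rfloor$ produces at most $2^{(\delta_1+o(1))N}$ formulas. We build one task system for each.

**Encoding.** Let $b=2^{(G+2)d}$, where $d$ is maximal with $b\le N^\alpha$. Use the uniform layout with

$$B=b\lceil N^\beta\rceil,\qquad L=\lceil N/(Gd)\rceil.$$

Split each digit into $d$ groups of $G+2$ bits. The upper $G$ bits of a group store variables, and the lower two are padding. Every point of $K$ now encodes an assignment. Every assignment is encoded by a *clean* point, meaning one in which all paddings are $01$.

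Suppose that a variable is stored in the bit of value $2^i$ of digit $y_j$, and put $\omega=\{y_j/2^{i+1}\}$. The variable is false exactly when $\omega<\frac12$. At a clean point, $\omega$ has distance at least $2^{-G-2}$ from $0$, $\frac12$ and $1$.

Represent the positive literal by $\chi(\omega)$ and the negative literal by $\chi(\omega+\frac12)$. A false literal has value $1$ at every point, and a true literal has value $0$ at clean points. Let $V$ be the sum, over all clauses, of the product of the literal values. Then $0\le V\le m\le B$. If the formula is satisfiable, $V$ has a zero. Otherwise $V\ge1$ on $K$.

**The checker.** Apply Lemma 11 to each clause and take real parts. Up to an error $o(1)$, this writes $V$ as a sum of at most $N^{1+4\zeta}$ terms

$$g(X),\qquad X=\sum_jh_jy_j\bmod b.$$

Here $0\le h_j<b$, at most $w$ of the integers $h_j$ are non-zero, and $g(X)=\operatorname{Re}(c\,e^{2\pi\mathrm iX/b})$ with $|c|\le1$. Replace the values of $g$ by rationals, with error at most $1/(bN^3)$. The total error is still $o(1)$, and Lemma 10 applies with $q=b$ and $\lambda=7$.

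For each term and each $a\in\mathbb Z_b$, choose $0\le s_a<B^3$ with $\|s_a\mu+(a+\frac12)/b\|\le\mu$. Define

$$\frac1{p_a}=1+\sum_j\frac{h_j}{bM_j}+\frac{s_a}{M_{L+6}}.$$

Then $1\le1/p_a\le w+2$. Since $b$ divides $B$, every $z=T+x\in K$ satisfies

$$\frac z{p_a}\equiv s_a\mu+\frac Xb+\sum_j\frac{h_j\,(x\bmod M_j)}{bM_j}+\frac{s_ax}{M_{L+6}}\pmod1.$$

By (3), the last two terms total at most $2wb/B+\mu$. So for $|t-z|\le\mu$, the arguments $\omega_a=t/p_a$ satisfy the premise of Lemma 10 with

$$\nu=2wb/B+(w+4)\mu=O(N^{-\beta}\log N).$$

Over all terms, the error is $O(N^{1+4\zeta-\beta}\log N)=o(1)$, and the weights sum to at most $7N^{1+4\zeta}\le B$. With $E_0$ the sum of the constants $g_0$, we have a checker for $V$.

**Size.** Apply Lemma 9. After clearing denominators, the systems have encoding length $N^{O(1)}$, and

$$\log\rho=(L+O(1))\log B=(1+o(1))\,\frac{\alpha+\beta}\alpha\cdot\frac{G+2}G\,N.$$

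They have $O(N^{1+\alpha+4\zeta})$ tasks, which is less than $N^k\le\log^k\rho$. Also $Lb/B\le N^{1-\beta}=o(\log^{-\kappa}\rho)$. So the first system is in $\mathcal C$.

If $\kappa=0$ and $U_0>\ln2$, choose $J$ with $(1+1/J)\ln2<U_0$. Then the second system is in $\mathcal C$ and has total utilization at most $U_0$.

By (10), the assumed algorithm takes time $2^{(1-3\delta_1+o(1))N}$ per system. The total is $2^{(1-2\delta_1+o(1))N}=O(2^{(1-\delta)N})$. ∎

### 4.3 The Largest Period

In Section 4.2, clearing denominators may make $p_{\max}$ far larger than $\rho$. For Theorem 3 we need a common denominator of size $2^{o(N)}$, and yet enough different periods to reach every phase. We get both from numbers with small prime factors.

Fix an integer $A\ge14$ with $13/A<\varepsilon/2$. For large $N$, put

$$B=2^{\lceil\log^3N\rceil},\qquad b=\lfloor B/N^2\rfloor.$$

Call a positive integer *smooth* if its prime factors are at most $\sqrt N$. The smooth numbers up to $B^{O(1)}$ all divide

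$$(\lfloor\sqrt N\rfloor!)^{O(\log B)}=2^{o(N)}. \tag{11}$$

The next lemma is proved in Appendix A.

**Lemma 12.** *The following hold for large $N$. The objects in (ii) and (iii) can be found in time $B^{O(1)}$.*

*(i) There are $B^{10-o(1)}$ smooth numbers up to $B^{10}$.*

*(ii) There are radices $B_j\in[B,2B]$ such that every product of at least $13$ and at most $2A$ consecutive radices has at least $B^9$ smooth numbers within distance $B^{10}$.*

*(iii) Let at most $B$ sets $S\subseteq\mathbb Z\cap[-B^{10},B^{10}]$ be given, each of size at least $B^9$. Then there is a number $\xi$ such that, for each $S$ and each real $\varphi$, some $s\in S$ has $\|s\xi-\varphi\|\le\mu/2$.*

*Proof of Theorem 3.* Let a formula with $m\le N^c$ clauses be given. Lemma 4 with $w=\lceil\log^{3/2}N\rceil$ produces $2^{o(N)}$ formulas. Fix one of them.

**Encoding.** Split the variables into $d=\lceil N/\lfloor\log N\rfloor\rceil$ groups of size at most $\lfloor\log N\rfloor$. By the prime number theorem, there are distinct primes $q_1,\dots,q_d\in(N,4N)$. Their product is $\Pi=2^{N+o(N)}$.

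An integer encodes the assignment whose $i$-th group is given by the lowest bits of its residue modulo $q_i$. Every assignment is encoded by an integer in $[0,\Pi)$. A clause depends only on the residue modulo the product $q$ of at most $w$ of the primes, and $q\le(4N)^w=B^{o(1)}$.

**Digits.** Use the radices of Lemma 12(ii). Let $L$ be the least multiple of $A$ with $M_L/M_A\ge\Pi$. Then $M_L=2^{N+o(N)}$ and $L=(1+o(1))N/\log B$. Set

$$b_j=\begin{cases}1&\text{if }j<A\text{ or }j\bmod A\ge A-13,\\ b&\text{otherwise.}\end{cases}$$

Every $x\in K_0$ is a multiple of $M_A$. Moreover, $\{x/M_i\}\le B^{-13}$ for every positive multiple $i$ of $A$.

Consider the *offsets*

$$x_0=\sum_{A\le j<L}y'_jb_jM_j/M_A,\qquad0\le y'_j<\lceil B_j/b_j\rceil.$$

The sets $x_0+K_0/M_A$ cover all integers in $[0,\Pi)$. The number of offsets is at most

$$(3N^2)^L(2B)^{13L/A}=2^{(13/A+o(1))N}.$$

For a fixed offset, let $V(T+x)$ be the number of clauses violated by the assignment that $x_0+x/M_A$ encodes. The formula is satisfiable exactly when $V$ has a zero for some offset.

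**The origin.** For a level $j<L$, let $j^*$ be the least multiple of $A$ with $j^*\ge j+14$, and put $H_j=M_{j^*}/M_{j+1}$. By Lemma 12(ii), the set

$$S_j=\{s\mid|s|\le B^{10},\ H_j+s\text{ is smooth}\}$$

has at least $B^9$ elements. For each $s\in S_j$, the number $M_{j^*}/(H_j+s)$ is a level-$j$ period.

For a clause with modulus $q$, Lemma 12(i) and the pigeonhole principle give a residue $r\in[0,q)$ such that

$$S'_q=\{s\mid r+qs\text{ is smooth and at most }B^{10}\}$$

has at least $B^9$ elements. Smooth numbers are coprime to $q$, so $r$ is invertible modulo $q$.

Apply Lemma 12(iii) to these at most $L+m\le B$ sets. Choose an integer $T\in[M_{L+A},2M_{L+A})$ with

$$\|T/M_i-\xi\|\le B^{-A}\qquad\text{for }i=A,2A,\dots,L+A.$$

To do so, choose the residues $T\bmod M_i$ in increasing order of $i$. At each stage, the available values of $T/M_i$ modulo $1$ have spacing $M_{i-A}/M_i\le B^{-A}$.

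We have $B^{10-A}\le\mu/2$. So for each of our sets and each such $i$, the numbers $sT/M_i$ come within $\mu$ of every phase. In particular, the layout is tunable by periods with smooth denominators.

**The checker.** For a clause with modulus $q$ and for $a\in\mathbb Z_q$, put $p_a=qM_A/(r+qs_a)$, with $s_a\in S'_q$ still to be chosen. Then $1\le p_a\le M_L$. For $z=T+x\in K$,

$$\frac z{p_a}\equiv\frac{rT}{qM_A}+\frac{s_aT}{M_A}+\frac Xq\pmod1,\qquad X=\frac{rx}{M_A}\bmod q.$$

Choose $s_a$ so that the first two terms sum to within $\mu$ of $-(a+\frac12)/q$, modulo $1$.

Since $r$ is invertible, violation of the clause is indicated by a function $g(X)\in\{0,1\}$. Apply Lemma 10 with $\lambda=q$ and $\nu=2\mu$. The weights $e_a$ are integers with sum $q$.

Over all clauses, the weights sum to $B^{o(1)}$ and the error is $o(1)$. We may therefore round $E_0$ to a multiple of $\frac18$ and still have a checker for $V$.

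**Denominators.** Apply Lemma 9, where for implicit deadlines we take $J$ with $(1+1/J)\ln2<U_0$. As $Lb/B=o(1)$, the required utilization bound holds.

All periods of the background have denominators dividing (11). For each clause,

$$\sum_a\frac{e_a}{p_a}=\frac{r+\sum_ae_as_a}{M_A}.$$

So $u'$ is a multiple of $1/(B^5M_A)$. It follows that all execution times, including $\gamma$, have a common denominator of size $B^{O(1)}$. The last $J$ tasks contribute only a constant factor.

After scaling to integers, $p_{\max}=2^{N+o(N)}$ and $n=2^{o(N)}$. Each system is built in time $2^{o(N)}$. Running the assumed algorithm for all formulas and all offsets takes time

$$2^{(1-\varepsilon+13/A+o(1))N}=O(2^{(1-\varepsilon/2)N}).\qquad∎$$

## 5 Mixing Set and EDF

For (Mix), put $\rho=a_{\max}/a_{\min}$, $p_{\max}=a_{\max}$ and $U=\sum_iw_i/a_i$.

For earliest-deadline-first (EDF) scheduling, we consider jitter-free tasks with arbitrary positive deadlines, and let $U$ be the total utilization. Such a system is unschedulable exactly when some integer $s\ge0$ satisfies [5]

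$$\operatorname{dbf}(s)=\sum_ic_i\max\Big(0,\Big\lfloor\frac{s-d_i}{p_i}\Big\rfloor+1\Big)\ge s+1.$$

Both problems arise from (1) by reversing time. For (Mix) this is the duality of [9], and for EDF see [15, 21].

**Theorem 13.** *The following hold for (Mix), and for EDF schedulability with arbitrary deadlines.*

1. *Instances with $n\le\log^k\rho$ and $U\le U_0/\log^\kappa\rho$ can be solved in time $\rho^{\theta+o(1)}|I|^{O(1)}$.*
2. *Time $\rho^{\theta-\varepsilon}|I|^{O(1)}$ on these instances implies the conclusion of Theorem 2.*
3. *Time $p_{\max}^{1-\varepsilon}|I|^{O(1)}$ on all instances with $U\le U_0$ implies the conclusion of Theorem 3.*

*Proof.* **Upper bounds.** For fixed $s$, the best objective value in (Mix) is

$$g(s)=s+\sum_iw_i\lceil(b_i-s)/a_i\rceil\ \ge\ g(0)+(1-U)s-a_{\max}.$$

So an optimal $s$ is at most $S=\lfloor a_{\max}/(1-U)\rfloor$, and the optimum is within $a_{\max}$ of $g(0)$. With $t=S-s$, the inequality $g(s)\le g^*$ becomes

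$$t\ge S-g^*+\sum_iw_i\Big\lceil\frac{t+b_i-S}{a_i}\Big\rceil.$$

Theorem 5 bounds the time to search $[0,S]$ for such a $t$. A binary search over $g^*$ finds the optimum.

For EDF, every violation has $s\le p_{\max}/(1-U)$. Cut this range at the deadlines $d_i$. On each of the at most $n+1$ pieces, the set of tasks with $d_i\le s$ is fixed. If $S$ is the last integer of a piece and $t=S-s$, a violation reads

$$t\ge S+1-\sum_ic_i+\sum_ic_i\Big\lceil\frac{t+d_i-S}{p_i}\Big\rceil,$$

with sums over that set. Theorem 5 applies again.

**Reductions.** Take the background of Lemma 9, as built in Section 4.2 or 4.3, and scale it together with $\gamma$ and $D$ to integers. The size estimates in those sections also hold for the background alone, since its largest period is at least $\frac23M_L$ before scaling.

We have to decide (9). It suffices to consider integers $t$, since rounding $t$ up does not decrease $F$. We may also allow $t\le0$, since there $F(t)\le0<\gamma$.

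For (Mix), take $a_i=p_i$, $w_i=c_i$ and $b_i=D$. Then $g(s)=D-F(D-s)$. So (9) holds exactly when the optimum is at most $D-\gamma$.

For EDF, we are done if $F(D)\ge\gamma$. Otherwise put $\Delta=\gamma-1-F(D)\ge0$, and give task $i$ the deadline

$$d_i=\Delta+D-p_i\big(\lceil D/p_i\rceil-1\big).$$

Then $\operatorname{dbf}$ vanishes up to $\Delta$. For $s\ge0$, the value $\operatorname{dbf}(\Delta+s)$ is the work released in $[D-s,D)$, which is $s+F(D-s)-F(D)$. This is at least $\Delta+s+1$ exactly when $F(D-s)\ge\gamma$. ∎

## 6 Conclusion

For polylogarithmically many tasks and bounded utilization, the classical iteration is polynomially faster than its standard analysis shows. Its worst case is determined by the number of tasks and the utilization, and jitter does not change the exponent. Improving the exponent by any method would give an exponential speedup for CNF-SAT with superlinearly many clauses.

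Some questions remain open. For fixed $k$, our lower bounds are stated in terms of $\rho$, and we have not determined the best exponent in terms of $p_{\max}$. We do not claim that Theorem 5 is tight when $1-U$ is extremely small. Finally, our EDF instances may have deadlines beyond their periods, and it would be good to have the same reductions for constrained deadlines.

## A Proof of Lemma 12

**(i)** Let $B\le x\le B^{10}$ and $u=\lfloor\log x/\log\sqrt N\rfloor=\Theta(\log^2N)$. Every product of $u$ distinct primes up to $\sqrt N$ is smooth and at most $x$. The number of these products is at least

$$\big(\pi(\sqrt N)/u\big)^u=\big(N^{1/2-o(1)}\big)^u=x^{1-o(1)},$$

where $\pi$ counts primes.

**(ii)** Every smooth number up to $B$ can be moved into $[B,2B)$ by multiplying it with a power of two. At most $1+\log B$ numbers have the same image. By the count in (i), the interval $[B,2B]$ thus contains $B^{1-o(1)}$ smooth numbers.

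Choose $B_0,\dots,B_{2A-1}$ independently and uniformly among them, and repeat this sequence periodically. Let $H$ be a product of $i$ consecutive radices, with $13\le i\le2A$. Its factors are independent, and $H$ is smooth. An integer of size $B^{O(1)}$ has $B^{o(1)}$ divisors. So $H$ takes any given value with probability at most $B^{-i+o(1)}$.

Cut $[1,(2B)^i]$ into blocks of $B^{10}$ consecutive integers. The blocks with fewer than $B^9$ smooth numbers contain at most $2^iB^{i-1}$ smooth numbers altogether. Hence $H$ lies in such a block with probability at most $B^{-1+o(1)}$.

There are only $O(A^2)$ different products, so some choice of radices works for all of them. Exhaustive search finds it in time $B^{O(1)}$.

**(iii)** We use the Erdős–Turán inequality [17, Chapter 2]. For every integer $H\ge1$, the fraction of $s\in S$ for which $s\xi\bmod1$ lies in a given arc differs from the length of that arc by at most

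$$O\bigg(\frac1H+\sum_{h=1}^H\frac1h\Big|\frac1{|S|}\sum_{s\in S}e^{2\pi\mathrm ihs\xi}\Big|\bigg),$$

with an absolute constant.

For uniform $\xi\in[0,1)$, each inner average has mean square $1/|S|\le B^{-9}$. With $H=B^5$, the bound therefore has expectation $O(B^{-9/2}\log B)$. Its sum over at most $B$ sets has expectation less than $\mu/4$.

So for some $\xi$, every arc of length $\mu/2$ contains a point $s\xi$ from every set. Rounding $\xi$ to a multiple of $B^{-14}$ moves each point by at most $B^{-4}\le\mu/4$. Thus one of these $B^{14}$ multiples has the required property, and we can test them all. ∎
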